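# Exact Recovery in Nonlinear Recurrent Models: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahmani and Romberg state a sample complexity for recovering a contractive recurrent model from one trajectory by convex programming. Their theorem is false as stated: we exhibit a model that meets all its hypotheses and that no estimator can identify from a trajectory of polynomial length. We then give an elementary proof of its conclusion, with a better sample complexity, in two settings. One allows all the original input distributions and corrects a norm in the hypothesis. The other covers smooth input densities and needs no near-linearity. The proof rests on a union bound over vertices of polytopes. A supplementary argument determines the exact power of the dimension missing from the original hypothesis.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, with gradient $g=\nabla f$ vanishing at the origin. Matrices $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times p}$, and independent copies $u_0,u_1,\dots$ of a random input $u\in\mathbb R^p$, generate the states
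$$x_0=0,\qquad x_t=g(Ax_{t-1}+Bu_{t-1}).\tag{1}$$

**Problem.** Determine $A$ and $B$ from the pairs $(u_t,x_t)$, $0\le t\le T$.

Fix a scale $\beta>0$, and put
$$d=n+p,\qquad C_\star=\begin{bmatrix}A&\beta^{-1}B\end{bmatrix},\qquad z_t=(x_t,\beta u_t),\qquad \Sigma=\sum_{t=0}^{T-1}z_tz_t^{\mathsf T}.$$
The problem reduces to bounding $\lambda_{\min}(\Sigma)$ from below, and such a bound is the main theorem of Bahmani and Romberg [1]. That theorem cannot be proved verbatim, because Section 3 gives a counterexample. We prove a corrected version, and compare the two in Section 2. All references to [1] are to the arXiv text of August 2019.

### 1.1 Related work

Oymak [2] analyzes (1) for Gaussian inputs and strictly increasing coordinatewise activations, by splitting the trajectory into nearly independent subsequences. That paper and Miller and Hardt [3] approximate a stable recursion by one with finite memory, as we do.

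The argument in [1] builds $L$ interleaved restarted trajectories and applies the Vapnik–Chervonenkis inequality to each, in the spirit of the small-ball method of Koltchinskii and Mendelson [4]. It controls the restarts by a matrix Bernstein inequality. For its small-ball estimate it flips a randomly chosen input coordinate and applies the Paley–Zygmund inequality. We keep the idea of combining a sign flip with Paley–Zygmund, but flip the whole input.

Simchowitz et al. [5] treat dependent data by a martingale small-ball condition and a covering argument. Covering costs a logarithm of the ratio between upper and lower covariance bounds. Foster, Rakhlin and Sarkar [6] treat nonlinear systems in which the noise is added after the activation. For independent samples with small-ball probability $q$, Nie [7] obtains the sample size $(d/q)\log(2/q)$ that also appears below.

Our uniform bound adapts the sample compression argument of Littlestone and Warmuth (see [8]). Every direction can be replaced by a vector determined by at most $d$ observations. If the memory is $L$, those observations involve $O(dL)$ inputs, and all other inputs remain fresh. This removes the need for interleaved trajectories, VC theory and covering numbers. A scalar Chernoff bound replaces matrix concentration.

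### 1.2 The estimator

The estimator of [1] is
$$\widehat C\in\operatorname*{argmin}_{C}\ \sum_{t=1}^T f(Cz_{t-1})-\langle x_t,Cz_{t-1}\rangle.\tag{2}$$
By (1), the gradient of the objective vanishes at $C_\star$. If $f$ is $\lambda$-strongly convex, the objective at $C$ therefore exceeds its value at $C_\star$ by at least $\frac\lambda2\lambda_{\min}(\Sigma)\|C-C_\star\|_F^2$. Thus $\lambda_{\min}(\Sigma)>0$ forces $\widehat C=C_\star$.

### 1.3 Assumptions

We use the three standing assumptions of [1]. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|B\|_{1\to2}$ is the largest norm of a column of $B$.

**Assumption 1 (nonlinearity).** The function $f$ is $\lambda$-strongly convex and $\Lambda$-smooth. In particular, $g$ is $\Lambda$-Lipschitz and $\langle g(x)-g(y),x-y\rangle\ge\lambda|x-y|^2$. Moreover, for some $\varepsilon\ge0$ and some matrices $F(x)$,
$$\left|\tfrac12\big(g(x+y)-g(x-y)\big)-F(x)y\right|\le\varepsilon|y|\qquad\text{for all }x,y.\tag{3}$$

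**Assumption 2 (input).** The coordinates of $u$ are independent and symmetric, with variance one. For some $\alpha\ge1$ and an absolute constant $K$, every unit vector $h$ satisfies $\mathbb E\exp(|\langle h,u\rangle|^\alpha/K^\alpha)\le2$.

**Assumption 3 (contraction).** We have $\rho:=\Lambda\|A\|<1$.

Fix $\eta\ge3$ such that $\mathbb E\langle h,u\rangle^4\le\eta|h|^4$ for all $h$. This is the quantity written $\max\{\eta,3\}$ in [1], where it is bounded in terms of $K$. Finally, set
$$\sigma=\lambda_{\min}^{1/2}(BB^{\mathsf T}),\qquad s=\min\{\beta,\lambda\sigma\},\qquad M=\frac{K\sqrt n\,\Lambda\|B\|_F}{1-\rho}.$$

## 2 Main result

In our results, $\gtrsim$ hides only numerical constants.

**Theorem 1.** *Let Assumptions 1–3 hold with $\sigma>0$. Suppose that either*

*(a) $\varepsilon\|B\|_F\le0.6(\lambda-\varepsilon)\sigma$, or*

*(b) each coordinate of $u$ has an absolutely continuous density $\varphi_i$ with Fisher information $\int(\varphi_i')^2/\varphi_i\le\eta$.*

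*Let $\delta\in(0,1)$. For a sufficiently large numerical constant $c_0$, let the positive integers $L$ and $T$ satisfy*
$$\rho^L\le\frac{s}{c_0\eta M},\qquad T\ge c_0\Big(dL+\eta d\log\eta+\eta\log\frac2\delta\Big).\tag{4}$$
*Then, with probability at least $1-\delta$,*
$$\lambda_{\min}(\Sigma)\gtrsim\frac{s^2}{\eta}\,T,\tag{5}$$
*and (2) recovers $C_\star$ exactly.*

**The original statement.** Let $B_{\setminus i}$ be $B$ with column $i$ set to zero. In place of (a) or (b), Theorem 1 of [1] assumes $\|B\|_{1\to2}/\|B\|_F=O(p^{-1/2})$ and
$$\theta:=0.6\min_i\min\Big\{\beta,(\lambda-\varepsilon)\lambda_{\min}^{1/2}(B_{\setminus i}B_{\setminus i}^{\mathsf T})\Big\}-\varepsilon K\log^{1/\alpha}(10\eta)\,\|B\|_{1\to2}>0.\tag{6}$$
Put $R=\Lambda\|B\|_F/((1-\rho)\theta)$. The claim is that $\lambda_{\min}(\Sigma)\gtrsim\theta^2T/\eta$ with probability at least $1-\delta$, provided that, for a large constant $c$,
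$$\rho^{1-L}\ge c^2R^2\log\frac{2(T-1)(p+1)}\delta,\qquad T\gtrsim\eta^2dL\log\frac{eT}{dL}+\log\frac{8L}\delta.\tag{7}$$
Here $T\ge dL$ is understood.

**What Theorem 1 recovers.** Since $\theta\le s$, the bound (5) implies the claimed one. Also $R\ge\sqrt n$, so (7) gives
$$\rho^L\le\frac1{c^2\sqrt n\,R}\le\frac{Ks}{c^2M}.$$
As $K$ and $\eta$ are constants in [1], (7) with sufficiently large constants implies (4). (If $\eta$ is allowed to grow, the factor $\eta$ before $\log(2/\delta)$ is unavoidable: coordinates valued in $\{0,\pm\sqrt\eta\}$ make $\Sigma$ singular with probability at least $(1-1/\eta)^T$.) There are two consequences.

- The original statement holds unchanged for Gaussian, Laplace and logistic inputs, whose Fisher information is at most $2$. For these inputs, Theorem 1 places no restriction on $\varepsilon$.
- It holds for all inputs once $\|B\|_{1\to2}$ in (6) is replaced by $\|B\|_F$. Indeed, (6) then implies (a), because $K\ge1$. The bound $K\ge1$ follows from Jensen's inequality when $\alpha\ge2$, and from $e^{|x|^\alpha}\ge1+x^2$ when $\alpha\le2$.

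Neither case needs the condition on the spread of the columns.

**The size of the necessary correction.** At the price of a worse power of $\eta$, a smaller correction suffices. The following supplement is proved in Appendix B and is not used for Theorem 1.

**Proposition 2.** *Theorem 1 remains true with (a) or (b) replaced by*
$$\varepsilon\,p^{1/4}\|B\|_{1\to2}\le\frac{\lambda\sigma}{160\,\eta},\tag{8}$$
*and with $\eta^3$ in place of $\eta$ in (4) and (5).*

Thus, for constant $K$ and $\eta$, the original theorem becomes true when the last term of (6) is multiplied by a suitable constant times $p^{1/4}$. The next section shows that no smaller power of $p$ works. We do not decide whether (6) alone suffices for coordinatewise activations.

## 3 Counterexample

We use the interpolation theorem of Taylor, Hendrickx and Glineur [9, Theorem 4]. Let $0\le\lambda<\Lambda$, and prescribe values $f_x$ and gradients $g_x$ at the points $x$ of a finite set $S$. A $\lambda$-strongly convex, $\Lambda$-smooth function with these data exists if and only if, for all $x,y\in S$,
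$$f_x-f_y-\langle g_y,x-y\rangle\ge\frac{|g_x-g_y|^2+\lambda\Lambda|x-y|^2-2\lambda\langle g_x-g_y,x-y\rangle}{2(\Lambda-\lambda)}.\tag{9}$$

**The nonlinearity.** Fix $0<\varepsilon\le1/20$, and let $\lambda=1-\varepsilon$ and $\Lambda=1+\varepsilon$. Put
$$a=n^{-1/2}(1,\dots,1),\qquad P=I-aa^{\mathsf T},\qquad S=\Big\{x\in\{-2,0,2\}^n:\Big|\sum_ix_i\Big|\le\varepsilon^2n\Big\}.$$
Prescribe $f_x=|Px|^2/2$ and $g_x=Px$ on $S$. With $h=x-y$, the two sides of (9) are
$$\frac{|Ph|^2}2\qquad\text{and}\qquad\frac{|Ph|^2}2+\frac{\langle a,h\rangle^2-\varepsilon^2|h|^2}{4\varepsilon}.$$
The definition of $S$ gives $|\sum_ih_i|\le2\varepsilon^2n$. The entries of $h$ are even integers, so also $|\sum_ih_i|\le|h|^2/2$. Multiplying these bounds yields $\langle a,h\rangle^2\le\varepsilon^2|h|^2$, so (9) holds.

Let $f$ be an interpolant. Then $g(x)=Px$ on $S$, and in particular $g(0)=0$. The Jacobian of the Lipschitz map $g$ is almost everywhere symmetric with spectrum in $[1-\varepsilon,1+\varepsilon]$. Hence $x\mapsto g(x)-x$ is $\varepsilon$-Lipschitz, and (3) holds with $F\equiv I$.

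**The system.** Take $p=2n$, $B=[\,I\ \ I\,]$, $A=\frac12aa^{\mathsf T}$ and any $\beta\ge1$. Let $u$ be uniform on $\{-1,1\}^p$. Assumptions 2 and 3 hold with $\alpha=K=2$, $\eta=3$ and $\rho=(1+\varepsilon)/2$. Moreover, $\|B\|_{1\to2}/\|B\|_F=p^{-1/2}$ and
$$\theta=0.6(1-2\varepsilon)-2\varepsilon\sqrt{\log30}>\tfrac13.$$
All hypotheses of [1, Theorem 1] are therefore met. For fixed $\delta$, it asserts exact recovery at some $T=O(n\log n)$.

**Failure of recovery.** By Hoeffding's inequality, $Bu_0,\dots,Bu_{T-1}$ all lie in $S$ with probability at least
$$1-2T\exp(-\varepsilon^4n/4).\tag{10}$$
On this event, induction gives $x_t=PBu_{t-1}$ and $Ax_t=0$ for $1\le t\le T$. Hence $(a,0)$ lies in the kernel of $\Sigma$. The same trajectory arises with $-A$ in place of $A$, so no estimator can distinguish the two systems. For polynomial $T$, the probability (10) tends to one.

Finally, let $0\le\gamma<\gamma'<1/4$ and take $\varepsilon=n^{-\gamma'}$. Then (10) still tends to one, while $\theta\to0.6$ even if the last term of (6) is multiplied by a constant times $p^\gamma$. So the exponent in (8) is optimal.

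**Where the original proof fails.** Lemma 6 of [1] flips one coordinate $u_i$. With $v$ the contribution of the previous state, (3) approximates half the resulting change by $F(v+B_{\setminus i}u)Be_iu_i$, with error $\varepsilon|Be_iu_i|$. The proof keeps this error but uses $F(v)B_{\setminus i}u$ as the main term.

## 4 Proof of the main result

**Proof of Theorem 1.** We show that every direction has a sizeable inner product with a fixed fraction of the $z_t$. The three lemmas below are proved in Appendix A. The first concerns a single step of the recursion. Throughout, $u'$ is an independent copy of $u$.

**Lemma 1 (one step).** *Under (a) or (b), there are $\tau\in(0,s]$ and $q\in(0,1]$ with $q\tau^2\gtrsim s^2/\eta$ such that*
$$\mathbb P\big(|\langle w,(g(v+Bu),\beta u')\rangle|>\tau\big)\ge q\qquad\text{for all }v\in\mathbb R^n,\ |w|\ge1.\tag{11}$$

Since $\tau\le s$, we also have $q\tau\gtrsim s/\eta$ and $q\gtrsim1/\eta$. Thus (4) gives
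$$\rho^LM\le\frac{q\tau}{120},\qquad T\ge8dL+\frac{20}q\Big(d\log\frac{20}q+\log\frac2\delta\Big).\tag{12}$$

Let $\tilde x_t$ be the state reached at time $t$ when (1) is started from zero at time $\max\{t-L,0\}$, with the same inputs. Put $y_t=(\tilde x_t,\beta u_t)$.

**Lemma 2 (all directions).** *Under (11) and (12), with probability at least $1-\delta/2$, every unit vector $w$ satisfies $|\langle w,y_t\rangle|>\tau$ for at least $qT/10$ times $t<T$.*

**Lemma 3 (truncation).** *With probability at least $1-e^{-T}$, we have $\sum_{t<T}|z_t-y_t|\le3\rho^LMT$.*

By (12), both events hold with probability at least $1-\delta$, and then $\sum_{t<T}|z_t-y_t|\le q\tau T/40$. So at most $qT/20$ times have $|z_t-y_t|>\tau/2$. For every unit $w$, this leaves at least $qT/20$ times with $|\langle w,z_t\rangle|\ge\tau/2$. Therefore
$$\lambda_{\min}(\Sigma)\ge\frac{q\tau^2}{80}\,T\gtrsim\frac{s^2}\eta\,T.$$
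Exact recovery follows from Section 1.2. ∎

## A Proofs for technical lemmas

We write $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$ for a random variable $Z$, and use the Paley–Zygmund inequality in the form
$$\mathbb P\big(|Z|>\tfrac12\|Z\|_2\big)\ge\tfrac9{16}\,\|Z\|_2^4/\|Z\|_4^4.\tag{13}$$
The right inverse $B^+=B^{\mathsf T}(BB^{\mathsf T})^{-1}$ of $B$ has norm $1/\sigma$.

**Proof of Lemma 1.** It suffices to treat a unit vector $w=(a,b)$. Write
$$X=X(u,u')=\langle a,g(v+Bu)\rangle+\beta\langle b,u'\rangle.$$

*Case (a).* By (3), the odd part $D=\frac12(X(u,u')-X(-u,-u'))$ satisfies
$$|D-\ell|\le\varepsilon|a||Bu|,\qquad\text{where }\ell=\langle B^{\mathsf T}F(v)^{\mathsf T}a,u\rangle+\beta\langle b,u'\rangle.$$
Let $r^2=\mathbb E\ell^2=|B^{\mathsf T}F(v)^{\mathsf T}a|^2+\beta^2|b|^2$. Expanding the fourth power and using $\eta\ge3$ gives $\|\ell\|_4\le\eta^{1/4}r$.

Strong convexity and (3) show that all singular values of $F(v)$ are at least $\lambda-\varepsilon$. Since $\|B\|_F\ge\sigma$, condition (a) gives $\lambda-\varepsilon\ge5\lambda/8$. Consequently,
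$$r\ge5s/8,\qquad\varepsilon|a|\,\|B\|_F\le0.6(\lambda-\varepsilon)\sigma|a|\le0.6r.$$
We have $\mathbb E|Bu|^2=\|B\|_F^2$, and Cauchy–Schwarz applied to each pair of rows gives $\mathbb E|Bu|^4\le\eta\|B\|_F^4$. Hence
$$\|D\|_2\ge0.4r\ge s/4,\qquad\|D\|_4\le1.6\eta^{1/4}r.$$
By (13), $\mathbb P(|D|>s/8)\ge9/(4096\eta)$. On this event, one of $|X(u,u')|$ and $|X(-u,-u')|$ exceeds $s/8$. These two variables have the same law, so (11) holds with $\tau=s/8$ and $q=1/(1000\eta)$.

*Case (b).* We integrate by parts, as in the Cramér–Rao inequality. The vector $k=(B^+a/\lambda,\ b/\beta)\in\mathbb R^{2p}$ has norm at most $1/s$. Strong convexity gives $\partial_kX\ge|a|^2+|b|^2=1$ almost everywhere.

Let $\Phi$ be the vector of scores $\varphi_i'/\varphi_i$ of the $2p$ coordinates of $(u,u')$. Its entries are independent and centered, with variance at most $\eta$. Choose a smooth $\psi$ with $|\psi|\le2\tau$, $0\le\psi'\le1$, and $\psi'=1$ on $[-\tau,\tau]$. Since $\psi(X)$ is bounded and Lipschitz,
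$$\mathbb P(|X|\le\tau)\le\mathbb E\,\partial_k[\psi(X)]=-\mathbb E\big[\psi(X)\langle k,\Phi\rangle\big]\le\frac{2\tau\sqrt\eta}s.$$
Take $\tau=s/(4\sqrt\eta)$ and $q=1/2$. ∎

**Proof of Lemma 2.** We use only the odd times $t<T$, for which the input pairs $(u_{t-1},u_t)$ are independent. Each $y_t$ depends on at most $L$ pairs. It has the form $(g(v_t+Bu_{t-1}),\beta u_t)$, where $v_t$ depends only on earlier pairs. Call $t$ a *hit* for $w$ if $|\langle w,y_t\rangle|>\tau$.

*A finite list of candidates.* For a set $I$ of at most $d$ odd times and signs $\omega\in\{\pm1\}^I$, consider the linear system
$$\langle x,y_t\rangle=\omega_t\tau\qquad(t\in I).\tag{14}$$
Let $w_{I,\omega}$ be a solution of norm at least one if there is one, and a fixed unit vector otherwise. Choose it as a measurable function of $(y_t)_{t\in I}$. For instance, take the least-norm solution and, if the kernel is nontrivial, add a unit kernel vector found by Gram–Schmidt. The pairs $(I,\omega)$ correspond to subsets of size at most $d$ of a set with at most $T$ elements. So there are at most $(eT/d)^d$ candidates.

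*Every unit vector $w$ has all the hits of some candidate.* Let $J$ be the set of odd times that are not hits for $w$, and let $V=\operatorname{span}\{y_t:t\in J\}$. Write $w=w_V+w_\perp$ with $w_V\in V$ and $w_\perp\perp V$. The bounded polytope
$$\{x\in V:\ |\langle x,y_t\rangle|\le\tau\text{ for all }t\in J\}$$
contains $w_V$, so it has a vertex $x_*$ with $|x_*|\ge|w_V|$. This vertex solves a system (14) in which $I\subseteq J$ and $(y_t)_{t\in I}$ is a basis of $V$.

The solution set of that system is $x_*+V^\perp$. It contains $x_*+w_\perp$, which has norm at least one, so it contains $w_{I,\omega}$. No vector in $x_*+V^\perp$ has a hit in $J$. Hence every hit for $w_{I,\omega}$ is a hit for $w$.

*Every candidate has many hits.* Fix $(I,\omega)$, and condition on the at most $dL$ pairs on which $(y_t)_{t\in I}$ depends. This fixes $w_{I,\omega}$. At least $\lfloor T/2\rfloor-dL\ge T/3$ pairs remain, and we reveal them in increasing order of time.

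When the pair at time $t$ is revealed, $v_t$ is already known. By (11), $t$ is then a hit with conditional probability at least $q$. The number $H$ of hits therefore satisfies
$$\mathbb Ee^{-H}\le\big(1-(1-e^{-1})q\big)^{T/3}\le e^{-qT/5},$$
and Markov's inequality gives $\mathbb P(H<qT/10)\le e^{-qT/10}$.

Finally, $\log(ex)\le x$ gives $d\log(eT/d)\le qT/20+d\log(20/q)$. By (12), the union bound over all candidates is at most $(eT/d)^de^{-qT/10}\le\delta/2$. ∎

**Proof of Lemma 3.** We have $z_t=y_t$ for $t\le L$, and contraction gives $|z_t-y_t|\le\rho^L|x_{t-L}|$ for $t>L$. Summing the inequalities $|x_t|\le\rho|x_{t-1}|+\Lambda|Bu_{t-1}|$ then yields
$$\sum_{t<T}|z_t-y_t|\le\frac{\rho^L\Lambda}{1-\rho}\sum_{t<T}|Bu_t|=\rho^LM\sum_{t<T}W_t,\qquad W_t:=\frac{|Bu_t|}{K\sqrt n\,\|B\|_F}.$$
The rows $B_j$ of $B$ satisfy $|Bu|\le\sum_j|\langle B_j,u\rangle|$ and $\sum_j|B_j|\le\sqrt n\|B\|_F$. So $W_t$ is at most a convex combination of variables $|\langle h,u_t\rangle|/K$ with $|h|=1$. Convexity, the inequality $x\le1+x^\alpha$ and Assumption 2 give $\mathbb Ee^{W_t}\le2e\le e^2$. By independence and Markov's inequality, $\mathbb P(\sum_{t<T}W_t>3T)\le e^{-T}$. ∎

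## B Auxiliary lemma for the optimal exponent

Section 4 uses (a) and (b) only through Lemma 1. Proposition 2 therefore follows from the same proof with the next lemma, in which $q\tau^2\gtrsim s^2/\eta^3$.

**Lemma 4.** *Under (8), the bound (11) holds with $\tau=s/(32\sqrt\eta)$ and $q=(240\eta)^{-2}$.*

**Proof.** Keep $w=(a,b)$ and $X$ from the proof of Lemma 1. If $|b|\ge1/2$, then (13) and the symmetry of $u'$ give $\mathbb P(|X|>\beta/4)\ge9/(32\eta)$, which suffices.

Otherwise $|a|\ge1/2$. Condition on $u'$, and put $h(u)=X/|a|$ and $\nu=\lambda\sigma/(4\sqrt\eta)$. It is enough to show that $\mathbb P(|h(u)|>\nu/4)\ge q$.

Comparing (3) at $x$ and at $0$ gives $|(F(x)-F(0))y|\le2\varepsilon|y|+\Lambda|x|$. Scaling $y$ to infinity shows that $\|F(x)-F(0)\|\le2\varepsilon$. Hence, with $m=B^{\mathsf T}F(0)^{\mathsf T}a/|a|$,
$$|h(x+y)-h(x)-\langle m,y\rangle|\le3\varepsilon|By|\qquad(x,y\in\mathbb R^p).\tag{15}$$

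Suppose that $|m_i|>\nu$ for some $i$. By (8) and (15), flipping the coordinate $u_i$ changes $h$ by at least $\nu|u_i|$. Then (13) and symmetry give $\mathbb P(|h(u)|>\nu/4)\ge9/(32\eta)$. We may therefore assume that $|m_i|\le\nu$ for all $i$.

*Biasing the signs.* Let $k=B^+a/|B^+a|$. Hölder's inequality gives $\mathbb E|u_i|\ge\eta^{-1/2}$, so
$$\pi_i:=\frac{|k_i|}{\sqrt\eta\,\mathbb E|u_i|}\le|k_i|.$$
Form $u^+$ by replacing each $u_i$, independently with probability $\pi_i$, by $\operatorname{sgn}(k_i)|u_i|$. Relative to the law of $u$, the law of $u^+$ has density $\prod_i(1+\pi_i\operatorname{sgn}(k_iu_i))$. The second moment of this density is at most $\prod_i(1+k_i^2)\le e$.

The increment $u_i^+-u_i$ has constant sign, mean $k_i/\sqrt\eta$ of magnitude at most $\pi_i$, second moment $2\pi_i$, and fourth moment at most $8\eta\pi_i$. So $\xi=u^+-u-k/\sqrt\eta$ has independent centered coordinates with
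$$\pi_i\le\mathbb E\xi_i^2\le2\pi_i,\qquad\mathbb E\xi_i^4\le9\eta\pi_i.$$
The vector $Bk$ is a positive multiple of $a$ with norm at least $\sigma$. Strong convexity therefore gives $h(u+k/\sqrt\eta)-h(u)\ge4\nu$, and (15) yields
$$h(u^+)-h(u)\ge4\nu+\langle m,\xi\rangle-3\varepsilon|B\xi|.\tag{16}$$

*The two error terms.* Since $\sum_i\pi_i\le\sqrt p$, we have $\mathbb E|B\xi|^2\le2\sqrt p\,\|B\|_{1\to2}^2$. Markov's inequality and (8) give
$$\mathbb P(3\varepsilon|B\xi|>\nu)\le\frac1{80\eta}.$$

For the linear term we use the fourth moment method (see [10]). Let $Y=\langle m,\xi\rangle+\nu\zeta$, where $\zeta$ is an independent uniform sign, and let $Q=\mathbb EY^2\ge\nu^2$. Since $|m_i|\le\nu$, expansion gives $\mathbb EY^4\le3Q^2+9\eta\nu^2Q\le10\eta Q^2$. As $Y$ is centered, Cauchy–Schwarz and Hölder give
$$\mathbb P(\langle m,\xi\rangle>-\nu)\ge\mathbb P(Y>0)\ge\frac{(\mathbb E|Y|)^2}{4Q}\ge\frac{Q^2}{4\,\mathbb EY^4}\ge\frac1{40\eta}.$$

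By (16), $h(u^+)-h(u)>2\nu$ with probability at least $1/(80\eta)$. On that event, $|h(u)|$ or $|h(u^+)|$ exceeds $\nu$. Put $q_0=\mathbb P(|h(u)|>\nu)$. The density bound and Cauchy–Schwarz give $\mathbb P(|h(u^+)|>\nu)\le\sqrt{eq_0}$. Therefore
$$\frac1{80\eta}\le q_0+\sqrt{eq_0}\le3\sqrt{q_0},$$
and $q_0\ge(240\eta)^{-2}$. ∎
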